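# A worst-case analysis of the correction for empty replenishments in the joint replenishment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much stationary policies for the joint replenishment problem (JRP) can save when empty replenishments are not charged. We first prove that the correction factor of $M$ distinct frequencies $k_j$ is at least $\sum_j 1/k_j$ divided by the harmonic number $H_M$, and that this divisor is best possible. If the frequencies lie within a factor two of each other, the best divisor is $(\log M)e^{-2\sqrt{\log\log M}}$, up to a power of $\log\log M$. From these bounds we obtain the worst-case optimal cost in excess of the unavoidable item costs. Suppose that the minimum order quantities cover between $y$ and $2y$ unconstrained basic cycles. For large $y$, the correction multiplies this worst-case cost by $e^{\sqrt{\log\log y}}/\sqrt{\log y}$, up to a power of $\log\log y$. We also treat wider ranges of order quantities and the standard JRP.

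**Keywords:** Inventory; Joint replenishment; Minimum order quantities; Correction factor; Sets of multiples

## 1. Introduction

A company that imports many items by container pays for a shipment only when something is shipped. In the usual $(k_j,T)$ policies [7], item $j$ is ordered once every $k_j$ basic cycles of length $T$, and the major set-up cost is charged in every cycle. Dagpunar [3] removed the charge for empty cycles by means of a correction factor $\Delta(\mathbf k)$. Porras and Dekker studied this factor for the JRP with minimum order quantities (MOQ) [10] and for the standard JRP [11]. They found that it changes the solutions, and that the corrected cost stays bounded as $T\to0$. This raises the question of how much can be gained from a very small basic cycle with well-chosen frequencies.

The known performance guarantees do not answer this question. Power-of-two policies [12] and the approximation schemes of Schulz and Telha [13] and Segev [14] bound the total cost. Much of that cost cannot be influenced by coordination. In the real case of [10], for example, the minimum order quantities alone account for 13 000 of the 17 297 euros per year. As the major set-up cost decreases, the unavoidable part dominates. We therefore subtract it and study the remaining *excess cost*.

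The main difficulty is to bound $\Delta(\mathbf k)$ from below. The pairwise inclusion-exclusion bound in [10] can be negative when there are many items. The second moment method, combined with the GCD estimates of Bondarenko and Seip [1], bounds the ratio $(\sum 1/k_j)/\Delta(\mathbf k)$ for $M$ distinct frequencies by $\exp((\log M)^{1/2+o(1)})$. Gilboa and Pinchasi [6] treat a related problem for finite progressions. For frequencies that fill an interval $(x,2x]$, Ford [5, Corollary 2] completed a line of work by Besicovitch, Erdős and Tenenbaum by proving

$$\Delta(\mathbf k)\asymp(\log x)^{-\delta}(\log\log x)^{-3/2},\qquad \delta=1-\frac{1+\log\log2}{\log 2}=0.086\ldots \tag{1}$$

We show that the largest ratio over all sets of $M$ distinct frequencies is exactly $H_M=1+\frac12+\dots+\frac1M$ (Theorem 1). For frequencies within a factor two of each other it is $(\log M)e^{-2\sqrt{\log\log M}}(\log\log M)^{O(1)}$ (Theorem 2). A suitable selection of frequencies thus raises the exponent $0.086$ in (1) to $1$. These results give matching bounds, with the same precision, on the worst-case excess cost of the best stationary policy (Theorem 3).

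Section 2 contains the model and Section 3 the bounds on the correction factor. In Section 4 we apply them to the excess cost and to the rounding rule of [10]. Section 5 concludes.

## 2. The model

There are $M$ items with demand rates $D_j$ and unit holding costs $h_j$. Every non-empty replenishment costs $A$. A *stationary policy* orders item $j$ at the multiples of a cycle time $t_j>0$. For a finite set $\mathcal T$ of cycle times we use the following notation:

$N(\mathcal T)$: long-run number of points of $\bigcup_{t\in\mathcal T}\{t,2t,\dots\}$ per unit time

$S(\mathcal T)=\sum_{t\in\mathcal T}1/t$: the number obtained if coinciding points are counted separately

If $t_j=k_jT$, then $N=\Delta(\mathbf k)/T$, where $\Delta(\mathbf k)$ is the density of the integers divisible by some $k_j$. Cycle times with an irrational ratio have no common multiple, so $N$ is additive over the classes of commensurable cycle times. Moreover, $N$ is subadditive and $N(\lambda\mathcal T)=N(\mathcal T)/\lambda$.

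Let $a_j$ be the best cycle time for item $j$ when $A=0$, and let $\pi_j(t)$ be the additional item cost of using $t$ instead. We treat two formulations together, distinguished by an exponent $\rho$.

**JRP with MOQ** ($\rho=1$). Here $a_j=MOQ_j/D_j$ and $c_j=h_jD_j/2$. We have $\pi_j(t)=c_j(t-a_j)$ for $t\ge a_j$, and $\pi_j(t)=\infty$ otherwise.

**Standard JRP** ($\rho=2$). With order line set-up costs $\alpha_j>0$, we have $a_j=\sqrt{2\alpha_j/(h_jD_j)}$. Putting $c_j=h_jD_j/(2a_j)$ gives $\pi_j(t)=c_j(t-a_j)^2a_j/t$.

In both formulations,

$$\pi_j(t)\le c_j(t-a_j)^\rho\quad\text{if } t\ge a_j, \tag{2}$$

$$\pi_j(t)\ge \tfrac12c_j\varepsilon^\rho\quad\text{if } |t-a_j|\ge\varepsilon \text{ and } 0<\varepsilon\le a_j. \tag{3}$$

The optimal excess costs without and with the correction are

$$EC=\inf_{T,\mathbf k}\Big\{\frac AT+\sum_j\pi_j(k_jT)\Big\},\qquad EC^{(c)}=\inf_{t_1,\dots,t_M}\Big\{A\,N(\mathcal T)+\sum_j\pi_j(t_j)\Big\},$$

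where $\mathcal T$ is the set of distinct $t_j$. Define

$$\tau=\Big(A\Big/\sum_jc_j\Big)^{1/(\rho+1)},\qquad C_0=A/\tau .$$

For the JRP with MOQ, $\tau$ is the unconstrained basic cycle $T^*_{unc}$ of [10], and $C_0=(\frac12A\sum h_jD_j)^{1/2}$. Rounding every $a_j$ up to a multiple of $\tau$ shows that

$$EC^{(c)}\le EC\le 2C_0. \tag{4}$$

For $y,R\ge2$, consider all instances, with any number of items, in which $y\tau\le a_j\le Ry\tau$ for every $j$. Let $W(y,R)$ and $W^{(c)}(y,R)$ be the suprema of $EC/C_0$ and $EC^{(c)}/C_0$ over these instances. They are the best guarantees available without and with the correction.

Logarithms are natural, and the constants in $O$, $\ll$ and $\asymp$ are absolute. We write

$$L(x,R)=\log\frac{\log x}{\log R},\qquad \eta(L)=e^{-L+2\sqrt L}.$$

"Large $L$" means that $L$ exceeds an absolute constant. For large $L$, a bounded change in $L$ changes $\eta(L)$ by a bounded factor.

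## 3. Bounds on the correction factor

### 3.1 Arbitrary cycle times

Let $X$ be the set of positive integers composed of primes from a given finite set. We call $U\subseteq X$ *closed* if $uX\subseteq U$ for all $u\in U$. Put

$$\mu(U)=\prod_p(1-1/p)\sum_{u\in U}1/u,$$

where the product runs over the given primes. Then $\mu(kX)=1/k$ for $k\in X$. By inclusion-exclusion, $\mu(\bigcup_jk_jX)=\Delta(\mathbf k)$.

The next lemma is proved one prime at a time. For power functions it is analogous to a known inequality for increasing events [8, Theorem 2.38].

**Lemma 1.** *If $U\subseteq X$ is closed and $g:[0,\infty)\to[0,\infty)$ is convex with $g(0)=0$, then*

$$\sum_{u\in U}g(1/u)\le\sum_{n\in X}g(\mu(U)/n).$$

**Proof.** We may assume that $U$ is non-empty, and we use induction on the number of primes. If there are none, then $U=X=\{1\}$ and equality holds.

Otherwise fix one of the primes $p$, and let $X'$ and $\mu'$ correspond to the remaining primes. The sets $U_i=\{u\in X':p^iu\in U\}$, $i\ge0$, are closed and increase with $i$. Write $\mu=\mu(U)$, $\mu_i=\mu'(U_i)$ and $\mu_{-1}=0$. Then

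$$\mu=(1-1/p)\sum_{i\ge0}\mu_ip^{-i}=\sum_{l\ge0}(\mu_l-\mu_{l-1})p^{-l}.$$

Hence the numbers $\lambda_l=(\mu_l-\mu_{l-1})p^{-l}/\mu$ are non-negative and have sum 1. They satisfy $\mu_ip^{-i}=\sum_{l\le i}\lambda_l\,\mu p^{l-i}$.

The function $\psi(z)=\sum_{n\in X'}g(z/n)$ is convex with $\psi(0)=0$. Apply the induction hypothesis to $U_i$ and $z\mapsto g(z/p^i)$, and then apply Jensen's inequality. This gives

$$\sum_{u\in U}g(1/u)\le\sum_i\psi(\mu_ip^{-i})\le\sum_i\sum_{l\le i}\lambda_l\psi(\mu p^{l-i})=\sum_{i}\psi(\mu p^{-i})=\sum_{n\in X}g(\mu/n).\quad\square$$

**Theorem 1.** *Every set $\mathcal T$ of at most $M$ positive real numbers satisfies $S(\mathcal T)\le H_MN(\mathcal T)$. In particular, for distinct frequencies $k_1,\dots,k_M$,*

$$\frac1{H_M}\sum_{j=1}^M\frac1{k_j}\le\Delta(\mathbf k)\le\sum_{j=1}^M\frac1{k_j}.$$

*The lower bound is attained by $\mathbf k=(1,2,\dots,M)$.*

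**Proof.** Let $X$ contain all the $k_j$, and write $\Delta=\Delta(\mathbf k)$. Lemma 1 with $U=\bigcup k_jX$ and $g(z)=\max\{z-\Delta/M,0\}$ yields

$$\sum_j\frac1{k_j}-\Delta\le\sum_{u\in U}g(1/u)\le\sum_{n=1}^M\Big(\frac\Delta n-\frac\Delta M\Big)=\Delta H_M-\Delta.$$

For real cycle times, rescale each commensurable class to a set of integers and add the resulting inequalities. The other assertions are immediate. $\square$

For example, the solution of the real case in [10] uses the frequencies $4,5,8$. Its ratio $S/N$ is $23/16\approx1.44$, while $H_3\approx1.83$.

Theorem 1 compares the corrected model with *direct grouping*, in which each group of items with a common cycle time pays its own major set-up costs. Let $EC^{(d)}(A)$ be the minimum of $A\,S(\mathcal T)+\sum_j\pi_j(t_j)$.

**Corollary 1.** *In every instance of either formulation,*

$$EC^{(d)}(A/H_M)\le EC^{(c)}\le EC^{(d)}(A)\le H_M\,EC^{(c)}.$$

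*For the JRP with MOQ the factor $H_M$ in the last inequality is attained.*

**Proof.** The inequalities follow from $S/H_M\le N\le S$ and $\pi_j\ge0$.

For the last claim take $a_j=j$ and $c_j=AH_M$, so that $EC^{(c)}\le A$. A direct grouping with some $t_j\ge j+1$ costs at least $AH_M$. In any other feasible one the $t_j$ are distinct, and item $j$ contributes $A/t_j+c_j(t_j-j)\ge A/j$. $\square$

**Remark 1.** The best cycle time for item $j$ in a given set $\mathcal T$ is monotone in $a_j$. Optimal groups can therefore be taken consecutive, and $EC^{(d)}$ follows from a shortest path computation with $O(M^2)$ arcs, as in [2]. Corollary 1 thus gives a computable lower bound that holds however small $T$ is.

### 3.2 Cycle times of similar length

Let $G(M,R)$ be the supremum of $S(\mathcal T)/N(\mathcal T)$ over the non-empty sets with $|\mathcal T|\le M$ and $\max\mathcal T\le R\min\mathcal T$. Here $R\ge2$, and $M$ need not be an integer.

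We use two classical facts about primes. By Chebyshev's bound, $(z/2,z]$ contains $\gg z/\log z$ primes for $z\ge2$. By Mertens' theorem,

$$\sum_{z<p\le z'}\frac1p=\log\frac{\log z'}{\log z}+O\Big(\frac1{\log z}\Big)\qquad(2\le z\le z'). \tag{5}$$

Given a scale $\ell$, we say that a prime $p$ has *depth* $s\in\{1,2,\dots\}$ if $\ell e^{-s}<\log p\le\ell e^{1-s}$. For the depths used below, (5) shows that the primes of depth $s$ have reciprocal sum $1+O(e^s/\ell)$.

To bound $G$ from above, we attach to each cycle time many multiples of its own and apply Theorem 1 to the enlarged set. The use of disjoint sets of multiples goes back to Erdős [4]. Here we select them by means of a random multiplier.

Throughout this subsection $L=L(M,R)$ is large, so $R\le M$. We put

$$\ell=\log M,\quad m=\lfloor\sqrt L\rfloor,\quad r=\lceil\sqrt L\log L\rceil,\quad B=\lfloor L\rfloor-5r,\quad P=\exp(\ell e^{-r}).$$

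Note that $\log P=e^{L-r}\log R\ge e^{L/2}$. Let $\Gamma$ be the set of vectors $(s_1,\dots,s_m)\in\{1,\dots,r\}^m$ with sum at most $B$.

Choose a vector uniformly from $\Gamma$. Given this vector, choose independent primes $p_i$ of depth $s_i$, with probabilities proportional to $1/p_i$. Set $u=p_1\cdots p_m$, and let $\mathcal U$ be the set of possible values of $u$. We have $P<p_i\le M$. Given the depths, $\Pr(p_i=p)\le2/p$.

**Lemma 2.** *If $\mathcal V\subseteq\mathcal U$ and $\Pr(u\in\mathcal V)\ge\frac12$, then $\sum_{n\in\mathcal V}1/n\ge e^{2\sqrt L}L^{-6}$.*

**Proof.** An integer $n$ arises from at most $m!$ ordered tuples of primes, and each tuple determines its depths. Hence $\Pr(u=n)\le2\,m!/(n|\Gamma|)$, and the sum is at least $|\Gamma|/(4\,m!)$.

Removing the vectors with some $s_i>r$ from all positive integer vectors with sum at most $B$, we find

$$|\Gamma|\ge\binom Bm-m\binom{B-r}m\ge\binom Bm\big(1-me^{-rm/L}\big)\ge\frac{(B-m)^m}{2\,m!}.$$

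Finally, $(B-m)^m=L^{m-5+o(1)}$. By Stirling's formula, $m!^2\ll m\,(m/e)^{2m}\ll L^{m+1/2}e^{-2\sqrt L}$. $\square$

**Lemma 3.** *Fix positive integers $n,d\le M^5$. With probability at least $3/4$, both of the following hold.*

*(a) $\gcd(u,d)=1$.*

*(b) There are no divisors $v>1$ of $u$ and $v'$ of $n$ such that $v'$ divides an element of $\mathcal U$ and $1/R\le v/v'\le R$.*

**Proof.** The number $d$ has at most $5e^r$ prime factors above $P$. So (a) fails with probability at most $10me^r/P=o(1)$.

The number $n$ has at most $5e^s$ prime factors of depth $s$. A candidate $v'$ in (b) is a product of at most $m$ prime factors of $n$, whose depths have sum at most $B$. The number of candidates is therefore at most

$$\sum_{i=0}^m\binom Bi5^ie^B\le(m+1)(5L)^me^B\le e^{B+2r}.$$

Fix a candidate $v'$ and a non-empty set $I\subseteq\{1,\dots,m\}$, and let $v=\prod_{i\in I}p_i$. Condition on the depths and on all primes except one $p_i$ with $i\in I$. The requirement $1/R\le v/v'\le R$ confines this prime to an interval $[z,R^2z]$. Since $p_i>P$, (5) bounds the probability by $O(\log R/\log P)=O(e^{r-L})$.

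Thus (b) fails with probability $\ll2^me^{B+3r-L}\le2^me^{-2r}=o(1)$. $\square$

The next lemma is the key step. If every cycle time shared most of its multiples $tu$ with other cycle times, then repeated exchanges of prime factors would produce more than $M$ cycle times.

**Lemma 4.** *Let $\mathcal T$ be non-empty, with $|\mathcal T|\le M$ and $\max\mathcal T\le R\min\mathcal T$. Then some $t\in\mathcal T$ satisfies*

$$\Pr\big(tu\notin t'\mathcal U\text{ for all }t'\in\mathcal T\setminus\{t\}\big)\ge\tfrac12 .$$

**Proof.** Suppose that there is no such $t$, and fix $t_0\in\mathcal T$. For $t\in\mathcal T$ commensurable with $t_0$, write $t/t_0=n(t)/d(t)$ in lowest terms. Call $t$ *far* if $d(t)\ge M^4$. Since $R\le M$, a far point has $n(t)\ge M^3$, and the other points have $n(t),d(t)\le M^5$.

We define a walk that starts at $t_0$ and stops at the first far point. It uses independent copies $u_1,u_2,\dots$ of $u$. Let $t$ be the position before round $i$. The round is *successful* if both of the following hold:

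- $tu_i=t'u'$ for some $t'\in\mathcal T\setminus\{t\}$ and $u'\in\mathcal U$;
- $u_i$ satisfies (a) and (b) of Lemma 3 for $n(t)$ and $d(t)$.

Given the past, a round is successful with probability at least $1/4$. After a successful round the walk moves to such a $t'$. Otherwise it stays at $t$.

Consider a move, and write $t'/t=u_i/u'=v/v'$ in lowest terms. Then $v\mid u_i$, $v'\mid u'$ and $1/R\le v/v'\le R$. Also $v>1$, because $u_i$ and $u'$ are different products of $m$ primes. Hence $v'\nmid n(t)$ by (b). By (a), $v$ is coprime to $d(t)$. It follows that

$$n(t')=\frac{n(t)\,v}{\gcd(n(t),v')},\qquad d(t')=\frac{d(t)\,v'}{\gcd(n(t),v')}>P\,d(t).$$

Since $P^{4e^r}=M^4$, the walk stops after at most $5e^r$ moves. The expected number of rounds is then at most $20e^r$. So the walk stops within $J=\lceil40e^r\rceil$ rounds with probability at least $1/2$.

If it stops at $t$ within $J$ rounds, then $n(t)$ divides $u_1\cdots u_J$. For a fixed integer $n$, this divisibility is possible only if $n$ is a product of $k\le\log n/\log P$ primes above $P$. These primes must occupy distinct positions among the $mJ$ random primes, which are independent given the depths. As $2mJ\le P^{1/2}$, we obtain

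$$\Pr(n\mid u_1\cdots u_J)\le(2mJ)^k/n\le n^{-1/2}.$$

There are at most $M$ far points, and each has $n(t)\ge M^3$. The probability of stopping within $J$ rounds is therefore at most $M^{-1/2}<1/2$. This is a contradiction. $\square$

### 3.3 Frequencies with a small correction factor

We now construct frequencies that nearly attain the bound to which Lemma 4 leads. As in Erdős's treatment of a full interval [4], we divide their multiples into those with many and those with few prime factors. We count each prime factor with its depth as a weight, and we choose frequencies of unusually large total weight.

**Lemma 5.** *Let $R\ge2$ and let $L=L(x,R)$ be large. There are a set $\mathcal A$ of integers in $(x/2,Rx]$ and a number $\sigma\in(0,1]$ such that*

$$|\mathcal A\cap(z/2,z]|\ge\sigma z\quad\text{for all }z\in[x,Rx],\qquad N(\mathcal A)\ll\sigma\,\eta(L)L^8 .$$

**Proof.** Take $\ell=(\log x)/(12L)$ and $K=\lfloor L-4\log L\rfloor$. Let $\mathcal P$ be the set of primes of depth at most $K$, and let $s(p)$ denote the depth of $p$. These primes lie between $R^{L^3/12}$ and $x^{1/(12L)}$. The primes of each depth have reciprocal sum $1+O(L^{-3})$.

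Below, $d$ ranges over the squarefree products of primes in $\mathcal P$. Put $f(d)=\sum_{p\mid d}s(p)$, and let $\varphi$ be Euler's function. If $d\le x$, then $d$ has at most $e^L$ prime factors, each above $2^{L^3/12}$. Hence $\varphi(d)\ge d/2$ for such $d$.

*Choice of the weight.* Put $Z=\sum_de^{f(d)}/\varphi(d)$. For integers $b\ge0$ define

$$F(b)=\sum_{f(d)=b,\ d\le\sqrt x}\frac1{\varphi(d)},\qquad F^+(b)=\sum_{f(d)\ge b+K}\frac1{\varphi(d)}.$$

Under the distribution $e^{f(d)}/(Z\varphi(d))$, a prime $p$ divides $d$ with probability at most $e^{s(p)}/(p-1)$. Each depth therefore contributes at most $3\ell$ to the mean of $\log d$. This mean is at most $3\ell K\le\frac14\log x$, and Markov's inequality gives $\sum_be^bF(b)\ge Z/2$.

On the other hand, summing a geometric series gives $\sum_be^bF^+(b)<2e^{-K}Z$. Hence there is a $b$ with

$$F^+(b)<4e^{-K}F(b). \tag{6}$$

Fix this $b$ and write $F=F(b)>0$. Define

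$$\mathcal D=\{d\le\sqrt x: f(d)=b\},\qquad \mathcal A=\{wdq\in(x/2,Rx]:\ w\in\mathbb N,\ w\le R,\ d\in\mathcal D,\ q\text{ prime}\}.$$

*Number of frequencies.* In such a product, $q>x/(2Rd)\ge x^{1/3}$. The prime factors of $w$, $d$ and $q$ thus lie in disjoint ranges, so the representation is unique. For $z\in[x,Rx]$, Chebyshev's bound gives

$$|\mathcal A\cap(z/2,z]|\gg\sum_{w\le R}\sum_{d\in\mathcal D}\frac z{wd\log x}\gg z\,e^{-L}F.$$

The first claim therefore holds with $\sigma$ equal to a small constant times $e^{-L}F$. It also implies $\sigma\le1$.

*Density of the multiples.* Let $n$ be uniformly distributed modulo the product of all primes up to $Rx$. The events $p\mid n$ are independent and have probabilities $1/p$. The density $N(\mathcal A)$ is at most the probability that $dq\mid n$ for some $d\in\mathcal D$ and some prime $q\in(x/(2Rd),Rx/d]$. For each $d$, these primes $q$ lie outside $\mathcal P$, and by (5) their reciprocal sum is $O(e^{-L})$.

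Let $\nu$ be the product of the primes in $\mathcal P$ that divide $n$. Then

$$\Pr(\nu=d)=\frac1{\varphi(d)}\prod_{p\in\mathcal P}\Big(1-\frac1p\Big)\ll\frac{e^{-K}}{\varphi(d)}.$$

By (6), the event $f(\nu)\ge b+K$ has probability $O(e^{-2K}F)$.

Suppose instead that $f(\nu)<b+K$ and $dq\mid n$ with $d\in\mathcal D$. Then $Y_d=\sum_{p\mid\nu,\ p\nmid d}s(p)$ is less than $K$. The variable $Y_d$ is independent of the event $dq\mid n$. With $\theta=K^{-1/2}$ we have

$$\Pr(Y_d<K)\le e^{\theta K}\prod_{p\in\mathcal P,\ p\nmid d}\Big(1-\frac{1-e^{-\theta s(p)}}p\Big)\ll\exp\Big(\theta K-\sum_{s=1}^K(1-e^{-\theta s})\Big)\le e^{-K+2\sqrt K}.$$

Here the omitted primes cost a factor of at most $d/\varphi(d)\le2$, and we used $\sum_{s\ge1}e^{-\theta s}\le1/\theta$.

Summing over $d$ and $q$, and using $e^{-K}\ll e^{-L}L^4$, we conclude that

$$N(\mathcal A)\ll e^{-2K}F+e^{-L}e^{-K+2\sqrt K}F\ll\sigma\,\eta(L)L^8.\quad\square$$

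**Theorem 2.** *If $R\ge2$ and $L=L(M,R)$ is large, then*

$$L^{-8}\ll\frac{G(M,R)}{(\log M)\,e^{-2\sqrt L}}\le L^7 .$$

*The lower bound is achieved by a set of integers.*

**Proof.** Let $\mathcal T$ be as in the definition of $G$. Apply Lemma 4 repeatedly, each time removing the element found. This orders $\mathcal T$ as $t_1,t_2,\dots$ in such a way that each set

$$\mathcal V_i=\{n\in\mathcal U:\ t_in\notin t_j\mathcal U\text{ for all }j>i\}$$

has probability at least $1/2$. The points $t_in$ with $n\in\mathcal V_i$ are all distinct. They form a set $\mathcal T^*$ of at most $M^{m+1}$ multiples of elements of $\mathcal T$, so $N(\mathcal T^*)\le N(\mathcal T)$. By Lemma 2 and Theorem 1,

$$e^{2\sqrt L}L^{-6}S(\mathcal T)\le S(\mathcal T^*)\le\big(1+(m+1)\log M\big)N(\mathcal T)\le L(\log M)N(\mathcal T).$$

This is the upper bound.

For the lower bound, apply Lemma 5 with $x=\sqrt M$, so that $L(x,R)=L-\log2$. Take $\mathcal T=\mathcal A\cap(x/2,Rx/2]$, which has at most $M$ elements. The interval contains $\lfloor\log_2R\rfloor$ disjoint blocks $(z/2,z]$ with $z\ge x$. Each block contributes at least $\sigma$ to $S(\mathcal T)$. Hence

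$$\frac{S(\mathcal T)}{N(\mathcal T)}\gg\frac{\log R}{\eta(L)L^8}=(\log M)\,e^{-2\sqrt L}L^{-8}.\quad\square$$

## 4. The value of the correction factor

### 4.1 A randomised algorithm

Consider an instance with $y\tau\le a_j\le Ry\tau$ for all $j$, and suppose that $L=L(y,R)$ is large. We cover the $a_j$ by random dilations of the set $\mathcal A$. Randomly chosen base periods were used in lot sizing by Teo and Bertsimas [15].

*Step 0.* Put $\gamma=\eta(L)^{1/(\rho+1)}$ and $x=y/\gamma$. Measure time in units of $\gamma\tau$, so that $a_j\in[x,Rx]$. Take $\mathcal A$ and $\sigma$ from Lemma 5.

*Step 1.* Draw $J=\lceil6L/\sigma\rceil$ independent numbers $\lambda_i$, uniformly from $[1,4]$.

*Step 2.* If $\lambda_ik\in[a_j,a_j+1)$ for some $i$ and some $k\in\mathcal A$, set $t_j=\lambda_ik$. Otherwise let $t_j$ be $a_j$ rounded up to a multiple of $Q=\lceil e^L\rceil$.

*Step 3.* Replace each $\lambda_i$ by a slightly larger rational number and update the $t_j$, keeping every chosen $\lambda_ik$ in its interval $[a_j,a_j+1)$.

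After Step 3 all cycle times are commensurable, so the result is a $(k_j,T)$ policy.

**Lemma 6.** *The expected corrected excess cost of this policy is $O(C_0\gamma^\rho L^9)$.*

**Proof.** Since $1\le1/\gamma\le e^L\le y$, we have $L\le L(x,R)\le L+\log2$. By Lemma 5 and subadditivity,

$$N(\mathcal T)\le JN(\mathcal A)+1/Q\ll\eta(L)L^9=\gamma^{\rho+1}L^9.$$

Fix $i$ and $j$. For $k\in\mathcal A\cap(a_j/2,a_j]$, the event $\lambda_ik\in[a_j,a_j+1)$ has probability $1/(3k)\ge1/(3a_j)$. These events are disjoint because $\lambda_i\ge1$, and there are at least $\sigma a_j$ of them.

So item $j$ is rounded to a multiple of $Q$ with probability at most $(1-\sigma/3)^J\le e^{-2L}$. The mean of $(t_j-a_j)^\rho$ is therefore at most $1+Q^2e^{-2L}\le5$. By (2) and the choice of the time unit, the expected excess cost is at most

$$C_0\big(O(\gamma^{\rho+1}L^9)/\gamma+5\gamma^\rho\big).\quad\square$$

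### 4.2 Bounds on the excess cost

For the lower bounds we use the following instance $I_\varepsilon$, where $0<\varepsilon\le1$. Let $A=1$, and let the $a_j$ be all multiples of $\varepsilon$ in $[y,Ry]$. Put $c_j=1/(Za_j)$ with $Z=\sum_j1/a_j$. Such data can be realised in both formulations, and they give $\tau=C_0=1$. For $y,R\ge2$,

$$Z\ge\frac1\varepsilon\int_{y+\varepsilon}^{Ry}\frac{dt}t\ge\frac{\log(2R/3)}\varepsilon\ge\frac{\log R}{3\varepsilon}.$$

**Lemma 7.** *Every stationary policy for $I_\varepsilon$ with $\sum_j\pi_j(t_j)<\varepsilon^\rho/4$ uses a set of cycle times $\mathcal T'\subseteq[y/2,2Ry]$ with*

$$|\mathcal T'|\le Ry/\varepsilon,\qquad S(\mathcal T')\ge\frac{\log R}{24\varepsilon}.$$

**Proof.** Call item $j$ *close* if $|t_j-a_j|<\varepsilon$, and let $\mathcal T'$ consist of the cycle times of the close items. The bounds on its range and size are immediate. By (3), the $c_j$ of the close items have sum at least $1/2$. Each $t\in\mathcal T'$ serves at most two close items, and these have $a_j\ge t/2$. Hence $1/2\le4S(\mathcal T')/Z$. $\square$

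**Theorem 3.** *Let $y,R\ge2$ and $L=\log(\log y/\log R)$. Let $\rho=1$ for the JRP with MOQ and $\rho=2$ for the standard JRP. There is an absolute constant $L_0$ such that the following hold.*

*(i) Without the correction, $1/120\le W(y,R)\le2$.*

*(ii) If $L<L_0$, then $W^{(c)}(y,R)\asymp1$.*

*(iii) If $L\ge L_0$, then*

$$L^{-7}\ll\frac{W^{(c)}(y,R)}{\exp\big(-\frac\rho{\rho+1}(L-2\sqrt L)\big)}\ll L^9 .$$

*The upper bounds are achieved by $(k_j,T)$ policies. The lower bounds in (ii) and (iii) hold for all stationary policies.*

**Proof.** The upper bounds are (4) and Lemma 6. For the lower bounds, a policy for $I_\varepsilon$ either has excess cost at least $\varepsilon^\rho/4$ or uses a set $\mathcal T'$ as in Lemma 7. With the values of $\varepsilon$ chosen below, it suffices to treat the second case.

(i) Take $\varepsilon=1$. If $\mathcal T'$ consists of multiples of $T$, then $S(\mathcal T')\le(1+\log(4R))/T\le5(\log R)/T$. Hence $1/T\ge1/120$.

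(ii) Take $\varepsilon=1$. Since $\log y\le e^{L_0}\log R$, Theorem 1 gives

$$N(\mathcal T')\ge\frac{\log R}{24(1+\log(Ry))}\gg1.$$

(iii) Take $\varepsilon=\eta(L)^{1/(\rho+1)}$. Then $|\mathcal T'|\le y^3$ and $\max\mathcal T'/\min\mathcal T'\le4R\le R^3$. Since $L(y^3,R^3)=L$, Theorem 2 gives

$$N(\mathcal T')\ge\frac{\log R}{24\varepsilon}\cdot\frac{e^{2\sqrt L}}{3L^7\log y}=\frac{\eta(L)}{72L^7\varepsilon}=\frac{\varepsilon^\rho}{72L^7}.\quad\square$$

For $R=2$ and large $y$, the worst-case excess cost of the JRP with MOQ is thus

$$\sqrt{A\sum_jh_jD_j}\ \cdot\ \frac{e^{\sqrt{\log\log y}}}{\sqrt{\log y}}\ (\log\log y)^{O(1)}.$$

More generally, the correction improves the worst-case guarantee by an unbounded factor if and only if $\log R=o(\log y)$.

**Remark 2.** The lower bounds remain valid if the items start their cycles at different times. Rogers' theorem [9, pp. 242-244] states that a union of residue classes with given moduli has least density when all residues are zero. Within a commensurable class with basic cycle $T$, split the items according to their starting times modulo $T$. Then apply Rogers' theorem to each part and use subadditivity. Different commensurable classes share only finitely many order moments.

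### 4.3 Comparison with the rounding rule

The algorithm of [10] for the corrected JRP with MOQ takes $k_j=\lceil a_j/T\rceil$ and searches over $T$. No choice of $T$ gives this rule the guarantee of Theorem 3.

**Proposition 1.** *Let $y$ be a large even integer, $R=2$ and $\varepsilon=1/y$. In the MOQ instance $I_\varepsilon$, for every $T>0$, the corrected excess cost of the rounding rule is at least $(\log y)^{0.45}EC^{(c)}$.*

**Proof.** There are $y^2+1$ items, and their $c_j$ differ by at most a factor two.

If $T\le2\varepsilon$, each cycle time serves at most two items and is at most $3y$. So $S\ge y/6$, and $N\gg1$ by Theorem 1.

If $T>1$, consider two items whose $a_j$ differ by $1/2$. At least one of them has $t_j-a_j\ge1/4$. So $\sum_j\pi_j(t_j)\gg1$.

If $2\varepsilon<T\le1$, every interval $((k-1)T,kT]$ inside $[y,2y]$ has at least $T/(4\varepsilon)$ of the $a_j$ in its first half. So $\sum_j\pi_j(t_j)\gg T$. Moreover, every integer in $(y/T,2y/T]$ occurs as a frequency. By (1), the excess cost is

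$$\gg T+T^{-1}(\log y)^{-\delta}(\log\log y)^{-3/2}\ge(\log y)^{-\delta/2}(\log\log y)^{-3/4}.$$

The last bound therefore holds in all three cases. Theorem 3 gives $EC^{(c)}\le(\log y)^{-1/2+o(1)}$, and $(1-\delta)/2>0.45$. $\square$

## 5. Conclusions

We have bounded the savings that stationary policies can obtain from empty replenishments. Coinciding orders reduce the ordering cost of $M$ distinct cycles by a factor of at most $H_M$, and this factor can be attained. For cycles of similar length we found the largest possible reduction up to a power of $L$. With the same precision we found the worst-case excess cost of both formulations of the JRP.

The improvement in the worst-case guarantee is unbounded, but it grows very slowly. Even for $R=2$, the main term $\eta(L)$ falls below 1 only when $y$ exceeds $2^{54}$. The construction of Section 4.1 therefore shows what is attainable, and it is not a practical ordering rule. Theorem 1 and Corollary 1, on the other hand, apply to instances of every size. The exact power of $L$ in Theorems 2 and 3 remains open, as does the corresponding problem for policies whose order intervals vary over time.
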